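# The Value of Adaptivity in Gaussian Process Prior Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process bandit algorithm with several candidate priors must discard the wrong ones using the points it queries. We ask how much it gains from choosing those points adaptively. Take any two spatio-temporal priors with bounded variances on a domain of $N$ points, observed at a fixed noise level. We prove that an adaptive algorithm collects at most $O(\log^2N)$ times as much evidence between them as the best sequence of queries fixed in advance. Evidence is measured by the symmetrised Kullback–Leibler divergence. A fixed design with $O(\log^2N)$ times as many queries recovers a constant fraction of the adaptive evidence. Neither bound depends on the horizon, the information gain or the conditioning of the kernels. The exponent two is exact: for some time-invariant priors, both factors must be $\Omega(\log^2N/\log\log N)$. We also obtain a dichotomy. Either no algorithm can tell two priors apart with certainty, or a fixed schedule occupying a vanishing fraction of the rounds does so.

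## 1 INTRODUCTION

Bayesian optimisation models an unknown function as a sample from a Gaussian process (GP). Ziomek et al. (2025) studied the case where the function varies with time and its prior is only known to lie in a finite set. Their algorithm, PE-GP-UCB, rejects priors whose predictions fail, and their analysis shows that using a surviving prior costs little regret. They also point out that general guarantees for choosing the prior by marginal likelihood call for a dense grid of observations.

This leaves open which priors can be rejected at all, and with which queries. For a time-varying function even a grid is unavailable, because only one point is seen at each time. The natural substitute is to query where the fitted models disagree.

It is not clear how much this helps. Under one known prior, the information a set of queries provides does not depend on the observed values, so the most informative queries can be planned in advance. Evidence about the prior is different. The posterior means of two models disagree at locations that depend on the data, and every choice changes the later disagreements. An algorithm selects among $N^T$ query sequences, so its advantage could conceivably grow with the horizon $T$.

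We show that it does not, and we determine the worst-case advantage up to a factor $\log\log N$. It is $\log^2N$, rather than the single logarithm suggested by a maximum of $N$ Gaussians. We then characterise the priors that can be eliminated, and show that eliminating all of them is compatible with sublinear regret.

**Related Work on Unknown Priors** Ziomek et al. (2025) and Sandberg and Haghir Chehreghani (2025) bound regret without identifying the prior. Gardner et al. (2015) and Hvarfner et al. (2023) choose queries in order to learn the model. Yousefi et al. (2023) study sequential and static design criteria for discriminating between two GPs. Krause and Guestrin (2007) bound the benefit of adaptivity for predicting the function by the entropy of the hyperparameters. Such an additive bound says nothing when the hyperparameters are themselves the target. We know of no earlier multiplicative bound for general GP priors.

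**Related Work on Active Testing** When observations are independent given the hypothesis, adaptivity does not improve the error exponents of a fixed-length binary test (Hayashi, 2009; Nitinawarat et al., 2013). Here all observations share one latent function. Castro et al. (2014) and Heydari et al. (2017) study adaptive tests for such dependent data. Hadar and Shayevitz (2019) gain a factor of order $\log N$ in Fisher information about a correlation by selecting the largest of $N$ samples. Translated to our model, this is the largest advantage we know of in earlier work. For fixed designs, Feldman (1958) and Hájek (1958) proved that two Gaussian laws are either equivalent or singular.

**Related Work on the Proof Techniques** Our martingale lemma is a vector-valued square function inequality in the tradition of Burkholder, and its proof uses arguments from Garsia (1973). The rounding step combines importance weighting with Hoeffding's decomposition. The lower bound borrows three ideas:

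- the sequence form of a game tree (von Stengel, 1996);
- the gap between online and offline load balancing (Azar et al., 1995);
- the adaptive alignment of signs used in regression lower bounds (Khamaru et al., 2021; Lattimore, 2023).

## 2 PROBLEM STATEMENT

At each step $t\in[T]$, an algorithm $\mathcal A$ selects $x_t\in\mathcal X_t$ and observes $y_t=f(x_t,t)+\epsilon_t$. The noise is i.i.d. $\mathcal N(0,R^2)$ with $R>0$. The algorithm may use its past observations and an independent random seed. The sets $\mathcal X_t\subseteq\mathcal X$ are given and satisfy $|\mathcal X_t|\le N$. An adversary who restricts a finite domain according to the history can be treated as part of the algorithm, with $\mathcal X_t=\mathcal X$.

The function is drawn from a GP prior in a finite set $\mathcal U$. Each $p\in\mathcal U$ has an arbitrary mean $\mu^p$ and a kernel $k^p\le1$.

Fix $p,q\in\mathcal U$, and let $P^{\mathcal A},Q^{\mathcal A}$ be the corresponding laws of the history. The *evidence* collected by $\mathcal A$ is
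$$J(\mathcal A)=\mathrm{KL}(P^{\mathcal A}\|Q^{\mathcal A})+\mathrm{KL}(Q^{\mathcal A}\|P^{\mathcal A}).$$
This is the expected log marginal likelihood ratio in favour of the true prior, summed over the two possible truths.

A *design* $S$ is a list of points $(x,t)$ fixed in advance, each observed with its own noise. We write $J(S)$ for its evidence. A *schedule* is a design with at most one query per step.

Let $J^*_{T,L}$ be the largest evidence of a design with at most $L$ queries at each step $t\le T$, and let $J_T^*=J^*_{T,1}$. If neither the function nor the domain changes with time, $J^*_{T,L}$ is the largest evidence available from $LT$ non-adaptive queries. Throughout,
$$\kappa=1+R^{-2},\qquad \ell=3+\log N.$$

**Gaussian Process Model** We divide all observations by $R$. Let $Z=\{(x,t):t\le T,\ x\in\mathcal X_t\}$, and attach independent noise to each point of $Z$. Under $p$, the algorithm then reads coordinates of a vector $y\sim\mathcal N(\mu^p,\Sigma^p)$ in $\mathbb R^Z$, where
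$$\Sigma^p\succeq I,\qquad \Sigma^p_{zz}\le\kappa .$$
The largest eigenvalue of $\Sigma^p$ may be of order $NT$. Set $\bar\mu=\mu^p-\mu^q$ and $\Delta=\Sigma^p-\Sigma^q$. A subscript $S$ denotes the corresponding vector or matrix for the observations of a design $S$.

## 3 PRELIMINARIES

We collect some standard facts. Write $|\cdot|$ for the Euclidean norm, and define
$$\|W\|_{A,B}^2=\mathrm{tr}(W^\top AWB),\qquad \|g\|^2_{p,S}=g_S^\top(\Sigma^p_S)^{-1}g_S,$$
$$D(S)=\mathrm{tr}\big((\Sigma^q_S)^{-1}\Delta_S(\Sigma^p_S)^{-1}\Delta_S\big).$$
By Cauchy–Schwarz, every matrix $W$ indexed by $S\times S$ satisfies
$$\langle W,\Delta_S\rangle\le\|W\|_{\Sigma^q_S,\Sigma^p_S}\sqrt{D(S)}.\tag{1}$$

**Lemma 3.1.** *Every finite design satisfies*
$$2J(S)=D(S)+\|\bar\mu\|^2_{p,S}+\|\bar\mu\|^2_{q,S}.$$
*It also admits a test whose two error probabilities sum to at most $(1+J(S)/2)^{-1/4}$.*

*Proof.* The identity is the usual formula for Gaussian divergences. The smallest sum of errors is at most the Bhattacharyya coefficient $\mathrm{BC}$. After an affine change of variables, both laws are products, with factors $\mathcal N(0,1)$ and $\mathcal N(c_i,v_i)$. Each factor has
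$$\mathrm{BC}_i^{-4}=\frac{(1+v_i)^2}{4v_i}e^{c_i^2/(1+v_i)}\ge1+\frac{(v_i-1)^2+(1+v_i)c_i^2}{4v_i}=1+\frac{J_i}2 .$$
Multiplying over $i$ proves the claim. ∎

The GP posterior formulas remain valid under adaptive queries. In particular, under the true prior, each standardised one-step prediction error is standard normal and independent of the past.

## 4 PRIOR ELIMINATION WITH FIXED DESIGNS

We turn an adaptive algorithm into a design by simulating it on a function drawn from one of the priors. Replaying the simulated queries is not enough, since they were tailored to the simulated data. We therefore also sample points the algorithm could have queried, weighted by how sensitive their contribution is to the simulated observations. This gives the following bounds.

**Theorem 4.1.** *For all priors $p,q$, horizons $T$ and algorithms $\mathcal A$:*

*(A)* $\;J(\mathcal A)\le 3\cdot10^4\,\kappa^2\ell^2\,J^*_T$;

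*(B)* $\;J(\mathcal A)\le 12\,J^*_{T,L}$ *for every integer $L\ge122\,\kappa\ell^2$.*

Both parts are nearly tight, even without variation in time.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for $R=1$ and every integer $m\ge100$. There are two zero-mean, time-invariant priors on a domain of size $N\in[8^m,2\cdot8^m]$ such that, for $T=2m\,32^m$:*

*(i) some algorithm names the true prior with probability at least $0.9$ under each prior, and hence has $J(\mathcal A)\ge3$;*

*(ii) $J^*_{T,L}\le CL\log(mL)/m^2$ for every $L\ge1$.*

Hence the factor in (A) and the number $L$ in (B) must both be $\Omega(\log^2N/\log\log N)$.

Part (A) does not involve $T$, so it also applies to infinite runs. Call $p$ and $q$ *separable* if $\sup_TJ^*_T=\infty$. By Lemma 3.1, this is an explicit condition on their means and kernels.

**Theorem 4.3.** *Let the horizon be infinite, with $|\mathcal X_t|\le N$ for all $t$.*

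*(A) If $p$ and $q$ are not separable, then $P^{\mathcal A}$ and $Q^{\mathcal A}$ have the same null sets for every algorithm.*

*(B) There is a deterministic schedule, depending only on $\mathcal U$, $R$ and the sets $\mathcal X_t$, that uses $o(t)$ of the first $t$ steps and has the following property. Any algorithm that makes the scheduled queries, and acts arbitrarily otherwise, has $P^{\mathcal A}\perp Q^{\mathcal A}$ for every separable pair in $\mathcal U$.*

Theorem 4.3 is proved in Supplementary Section D.

## 5 PROOF OF THE UPPER BOUND

We use two lemmas, proved in Supplementary Sections A and B. The first is the only source of logarithms.

**Lemma 5.1.** *Let $(\mathcal F_s)_{s=0}^T$ be a filtration. Let each $\zeta_s$ be standard normal, $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$. For a square-integrable variable $\xi$ and a random index $I\in[N]$, set $u_{s,x}=\mathbb E[\zeta_s\xi\mathbf 1\{I=x\}\mid\mathcal F_{s-1}]$. Then*
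$$\mathbb E\Big(\sum_x\Big(\sum_su_{s,x}^2\Big)^{1/2}\Big)^2\le121\,\ell^2\,\mathbb E\xi^2 .$$

The second extends (1) to random schedules.

**Lemma 5.2.** *Let $S'$ be a random schedule that, independently at each step $t$, picks $z=(x,t)$ with probability $\lambda_z$ and makes no query with the remaining probability. Restrict all matrices to the support of $\lambda$, and set $\Gamma=\mathrm{diag}(\kappa/\lambda_z)$. Suppose $W_{zz'}=0$ whenever $z\ne z'$ belong to the same step. Then*
$$\langle W,\Delta\rangle\le3\,\|W\|_{\Sigma^q+\Gamma,\,\Sigma^p+\Gamma}\sqrt{\mathbb E D(S')}.$$

The condition on $W$ matters because a schedule never sees the covariance between two points at the same time.

Run $\mathcal A$ under $p$. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations. Write $z_t=(x_t,t)$ and $S=(z_1,\dots,z_T)$.

**Reduction to a martingale** Apply Gram–Schmidt to the coordinate vectors of $z_1,\dots,z_T$ in the inner product given by $\Sigma^p$, obtaining $r^p_1,\dots,r^p_T\in\mathbb R^Z$. Define $r^q_t$ in the same way. Both $r_t^p$ and $r_t^q$ are $\mathcal F_{t-1}$-measurable. They take finitely many values, so all expectations below are finite. By orthonormality,
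$$D(S)=\sum_{s,t}\langle r^q_t,\Delta r^p_s\rangle^2,\qquad\|g\|_{q,S}^2=\sum_t\langle r^q_t,g\rangle^2.\tag{2}$$

The standardised prediction errors under $p$ are $\zeta_t=\langle r^p_t,y-\mu^p\rangle$. Define the martingale $g_t=\sum_{s\le t}\zeta_s\Delta r^p_s$.

For $s<t$ we have $\langle r^q_t,\Sigma^qr^p_s\rangle=0$. Expanding $r^q_t$ in the basis $(r^p_s)_{s\le t}$ therefore gives
$$\langle r^q_t,y-\mu^q\rangle=\langle r^q_t,\bar\mu+g_{t-1}\rangle+a_t\zeta_t .$$
Here $a_t=\langle r^q_t,\Sigma^pr^p_t\rangle$ is the ratio of the predictive standard deviations under $p$ and $q$. By symmetry, $\langle r^q_t,\Sigma^qr^p_t\rangle=1/a_t$.

Under $q$, the left side of the last display is conditionally standard normal. The chain rule yields
$$\mathrm{KL}(P^{\mathcal A}\|Q^{\mathcal A})=\frac12\,\mathbb E\sum_t\Big[\langle r^q_t,\bar\mu+g_{t-1}\rangle^2+a_t^2-1-\log a_t^2\Big].$$
The variance terms satisfy
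$$a_t^2-1-\log a_t^2\le(a_t-1/a_t)^2=\langle r^q_t,\Delta r^p_t\rangle^2.$$
Also, $\langle r^q_t,g_{t-1}\rangle=\mathbb E[\langle r^q_t,g_T\rangle\mid\mathcal F_{t-1}]$. Jensen's inequality, (2) and Lemma 3.1 now give
$$\mathrm{KL}(P^{\mathcal A}\|Q^{\mathcal A})\le2J^*_T+G,\qquad G:=\mathbb E\|g_T\|^2_{q,S}.\tag{3}$$

**A dual expression for $G$** Set
$$w=\sum_t\langle r^q_t,g_T\rangle r^q_t,\qquad w_s=\mathbb E[\zeta_sw\mid\mathcal F_{s-1}],\qquad W=\sum_sw_s(r^p_s)^\top .$$
Then $\mathbb E\,w^\top\Sigma^qw=G$, and
$$G=\mathbb E\langle w,g_T\rangle=\mathbb E\sum_s\langle w_s,\Delta r^p_s\rangle=\mathbb E\langle W,\Delta\rangle.\tag{4}$$
Define $\rho(z)=(\sum_sw_s(z)^2)^{1/2}$ and $V_t=\sum_{x\in\mathcal X_t}\rho(x,t)$. We claim that
$$\mathbb E\sum_sw_s^\top\Sigma^qw_s\le G,\qquad\mathbb E\sum_tV_t^2\le121\,\ell^2G.\tag{5}$$
The first bound is Bessel's inequality, since $\sum_s\zeta_sw_s$ is an orthogonal projection of $w$. For the second, note that $w(x,t)=w(z_t)\mathbf 1\{x_t=x\}$. Apply Lemma 5.1 for each $t$ and use $|w|^2\le w^\top\Sigma^qw$.

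**Rounding to one query per step** Fix a realisation of the run, and put
$$\lambda_{(x,t)}=\tfrac12\mathbf 1\{x=x_t\}+\tfrac12\,\rho(x,t)/V_t,$$
where $0/0=0$. The matrix $W$ vanishes outside the support of $\lambda$, and its nonzero columns lie in $S$.

To check the condition of Lemma 5.2, consider the entry $\sum_sw_s(x,t)\,r^p_s(z_t)$ with $x\neq x_t$. If $s<t$, then $r^p_s(z_t)=0$. If $s\ge t$, then $x_t$ is $\mathcal F_{s-1}$-measurable, so $w_s(x,t)=0$. The entry is therefore zero.

On $S$ we have $\Gamma\preceq2\kappa I\preceq2\kappa\Sigma^p_S$. Moreover $\sum_z\rho(z)^2/\lambda_z\le2\sum_tV_t^2$. Hence
$$\|W\|^2_{\Sigma^q+\Gamma,\Sigma^p+\Gamma}\le3\kappa\sum_sw_s^\top(\Sigma^q+\Gamma)w_s\le3\kappa\Big(\sum_sw_s^\top\Sigma^qw_s+2\kappa\sum_tV_t^2\Big).$$
By (5), the right side has expectation at most $729\kappa^2\ell^2G$. Every schedule has $D(S')\le2J^*_T$, so (4) and Lemma 5.2 give
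$$G\le81\kappa\ell\sqrt{2GJ_T^*}.$$
Thus $G\le13122\,\kappa^2\ell^2J^*_T$. Substituting into (3), and adding the same bound with $p$ and $q$ exchanged, proves (A).

**Rounding to $L$ queries per step** Now put $\lambda_{(x,t)}=\rho(x,t)/V_t$. Form a design $S^+$ by adding to $S$, at each step with $V_t>0$, $L-1$ independent draws from $\lambda$. Let $\hat w_s$ give weight $w_s(z)/((L-1)\lambda_z)$ to each added query at $z$.

The entries of $\Delta_{S^+}$ depend only on the locations queried, because the noise cancels. Hence $\langle\hat w_s,\Delta_{S^+}r^p_s\rangle$ is unbiased for $\langle w_s,\Delta r^p_s\rangle$. Bounding the variance of each draw by its second moment gives
$$\mathbb E_{\rm draws}\,\hat w_s^\top\Sigma^q_{S^+}\hat w_s\le w_s^\top\Sigma^qw_s+\frac{\kappa}{L-1}\sum_z\frac{w_s(z)^2}{\lambda_z}.$$
Sum over $s$ and average over the run. By (5) and $L-1\ge121\kappa\ell^2$, the result is at most $2G$.

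Applying (1) to $\sum_s\hat w_s(r^p_s)^\top$ now gives $G\le\sqrt{2G}\sqrt{2J^*_{T,L}}$. So $G\le4J^*_{T,L}$, and (3) in both directions proves (B). ∎

**Continuous domains** Suppose $\mathcal X_t\subseteq[0,1]^d$. Assume that, under both priors, the sup-norm Lipschitz constant of each $f(\cdot,t)$ has second moment at most $\Lambda^2$. Round each query to a $1/n$-net of $\mathcal X_t$ with at most $n^d$ points.

Conditioning on $f$ shows that rounding changes the law of the history by at most $T\Lambda^2/(2R^2n^2)$ in KL divergence. Pinsker's inequality and part (A) then give
$$\mathrm{TV}(P^{\mathcal A},Q^{\mathcal A})\le87\kappa(3+d\log n)\sqrt{J^*_T}+\frac{\Lambda\sqrt T}{Rn}.$$

## 6 PROOF OF THE LOWER BOUND

The domain is a tree of depth $m$. An adaptive algorithm follows favourable signs down the tree and accumulates a signal of size $m$. A nuisance process, shared by both priors, hides from any fixed design all but a signal of size about $\sqrt{\log m}$.

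**The domain** A node of level $j\in\{0,\dots,m\}$ is a pair $s=(v,c)$ with $v\in[4]^j$ and $c\in\{\pm1\}^j$. Its weight is $\nu(s)=4^{-j}$. Nodes of level $m$ are *leaves*, and the others are *inner*. An inner node has eight children $(vi,cb)$, with $i\in[4]$ and $b=\pm1$. The domain consists of all nodes.

For an inner node $s$ of level $j$ and a leaf $x=(v,c)$, set $\phi_s(x)=c_{j+1}$ if $s$ is an ancestor of $x$, and $\phi_s(x)=0$ otherwise.

A *flow* is a scalar- or vector-valued function $F$ on nodes with two properties at each inner node $s$:

- the four children with last sign $b$ share one value, written $F_b(s)$;
- $F(s)=F_+(s)+F_-(s)$.

By induction, $4^{-m}$ times the sum of $F$ over the leaves below $s$ equals $\nu(s)F(s)$. Therefore
$$4^{-m}\sum_x\phi_s(x)F(x)=\nu(s)\big(F_+(s)-F_-(s)\big).\tag{6}$$
Let $H$ be the space of functions on the leaves that are orthogonal to all scalar flows. Let $\Pi$ be the orthogonal projection onto $H$.

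**The priors** Put $n=32^m$, $T=2mn$ and $\varepsilon^2=200/(m^2T)$. Let $z_s,z_s',z_s''$ and the coordinates of $\xi$ be independent standard normal variables. For inner nodes $s$ and leaves $x$, define
$$f(s)=\frac{z_s+z'_s}{\sqrt{n\nu(s)}},\qquad f(x)=\frac12(\Pi\xi)(x)+\varepsilon\sum_s\Big(\pm z_s+\frac{z''_s}{\sqrt{\nu(s)}}\Big)\phi_s(x).$$
The sign is $+$ under $p$ and $-$ under $q$. The variances are at most $2\cdot8^{-m}$ at inner nodes and $\frac14+\varepsilon^2(m+4^m)$ at leaves, so both kernels are bounded by one.

**The adaptive algorithm** Start at the root. At each visited inner node $s=(v,c)$, make $n\nu(s)$ queries and let $b_s$ be the sign of their mean. Then visit the four children $(vi,cb_s)$. Each level costs $n$ queries.

Spread the remaining $T/2$ queries equally over the $4^m$ visited leaves, and let $\bar y$ be their mean. Answer $p$ if $\bar y>0$, and $q$ otherwise.

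The indicator of the visited nodes is a flow, so $\Pi\xi$ cancels in $\bar y$. By (6),
$$\frac{\bar y}\varepsilon=\sum_{s\text{ visited, inner}}\Big(\pm\nu(s)b_sz_s+\sqrt{\nu(s)}\,b_sz_s''\Big)+\mathcal N\Big(0,\frac{m^2}{100}\Big).$$
Each visited node uses fresh variables. The products $b_sz_s$ are thus i.i.d., with mean $\sqrt{2/(3\pi)}>0.46$ and variance at most one.

It follows that $\bar y/\varepsilon$ has a mean of the correct sign and of magnitude above $0.46m$. Its variance is at most $4/3+m+m^2/100$. For $m\ge100$, Chebyshev's inequality bounds each error probability by $0.1$. Data processing then gives $J(\mathcal A)\ge1.6\log9>3$, which proves (i).

**Bound for fixed designs** We need the following decomposition, proved in Supplementary Section C. The indices $s,u$ range over inner nodes.

**Lemma 6.1.** *Let $\theta_s\in[0,1]$ satisfy $\sum_s\nu(s)\theta_s\le B$, where $B\ge1$. Put $\alpha=6\sqrt{1+\log(m^2B)}$. Then there are decompositions*
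$$\sqrt{\theta_s}\,\phi_s=h_s+e_s+\sum_u\gamma_{s,u}\phi_u,\qquad h_s\in H,$$
*such that*
$$\max_x\sum_se_s(x)^2\le\alpha^2,\qquad\sum_{s,u}\nu(u)\gamma_{s,u}^2\le\frac2{m^2},\qquad\sum_s|h_s|^2\le32^m\alpha^2 .$$

Take a design $S$ with at most $LT$ queries, of which $n_s$ are at the inner node $s$. Set $\theta_s=n_s/(n_s+n\nu(s))$. Then $\sum_s\nu(s)\theta_s\le LT/n$, so the lemma applies with $B=2mL$.

Deleting the variables $z_s$ leaves the same covariance $\Sigma^0$ under both priors, and $\Sigma^0\preceq\Sigma^p_S,\Sigma^q_S$. This matrix is block diagonal, with a block $\Sigma^{\rm in}$ for inner queries and a block $\Sigma^{\rm leaf}$ for leaf queries.

The matrix $\Delta_S$ has only cross blocks, with entries $2\varepsilon\phi_s(x)/\sqrt{n\nu(s)}$. If $\mathbf 1_s$ indicates the queries at $s$, then $\mathbf 1_s^\top(\Sigma^{\rm in})^{-1}\mathbf 1_{s'}$ equals $n\nu(s)\theta_s$ for $s=s'$, and zero otherwise. Consequently,
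$$J(S)\le\tfrac12\mathrm{tr}\big((\Sigma^0)^{-1}\Delta_S(\Sigma^0)^{-1}\Delta_S\big)=4\varepsilon^2\sum_s\theta_s\,\phi_{s,S}^\top(\Sigma^{\rm leaf})^{-1}\phi_{s,S},$$
where $\phi_{s,S}$ lists the values of $\phi_s$ at the leaf queries.

If $\Sigma=MM^\top$ is invertible and $g=Ma$, then $g^\top\Sigma^{-1}g\le|a|^2$. Apply this with the three sources of $\Sigma^{\rm leaf}$, namely $\xi$, the observation noise and $z''$. They absorb the three parts of Lemma 6.1 in that order. We obtain
$$J(S)\le4\Big[4\varepsilon^2\,32^m\alpha^2+\varepsilon^2LT\alpha^2+\frac2{m^2}\Big]\le\frac{1600L\alpha^2+8}{m^2}.$$
Since $\alpha^2=O(\log(mL))$, this proves (ii). ∎

## 7 DISCUSSION

Theorem 4.3 describes what prior selection by marginal likelihood can achieve.

**Corollary 7.1.** *Let $p^*\in\mathcal U$ be the true prior, and run any algorithm that obeys the schedule of Theorem 4.3. Almost surely, the marginal likelihood is eventually maximised only by priors that are not separable from $p^*$. If $\mu^{p^*}$ is bounded, the scheduled rounds cost $o(T)$ expected regret.*

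*Proof.* If $q$ is separable from $p^*$, singularity implies that the likelihood ratio of $q$ to $p^*$ tends to zero almost surely. There are finitely many such $q$. In the original units, a scheduled round has expected regret $\mathbb E[\max_{x\in\mathcal X_t}f(x,t)-f(x_t,t)]\le2\sup|\mu^{p^*}|+\sqrt{2\log N}$. ∎

The other rounds can be given to PE-GP-UCB. No method can eliminate more. If $q$ is not separable from $p^*$, any rule that rejects $q$ almost surely under $p^*$ also rejects it almost surely when it is true.

For priors that are not separable, every almost-sure statement about queries and observed rewards transfers from one to the other. This does not extend to regret against the best point of each round, which involves unobserved values. For example, let $f$ be standard normal and independent across time, with values either equal or independent across points. The two priors produce the same observations, but the regret is zero under the first and linear under the second.

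The bound on $|\mathcal X_t|$ is needed in Theorem 4.3. Place independent copies of the construction of Section 6, for $m=100,101,\dots$, on consecutive blocks of time. Then
$$\sup_TJ^*_T\le C\sum_m\frac{\log m}{m^2}<\infty,$$
so every schedule leaves the priors equivalent. Yet the majority of the adaptive guesses is eventually correct almost surely.

Polynomial dependence on $1/R$ is also needed in Theorem 4.1(A), even with two points $b=\pm1$. Let $R\le1$ and $d=\lceil R^{-2}\rceil$. For $i\le d$, set
$$f(b,i)=z_i,\qquad f(b,d+i)=\tfrac12(\Pi_0\xi)_i\pm\tfrac12bz_i,$$
where $z,\xi$ are independent standard normal vectors and $\Pi_0$ projects onto vectors with zero sum.

Let $\hat z$ be the posterior mean of $z$ after $d$ steps, and suppose the remaining queries $b_i$ are chosen at that time. The evidence is $\mathbb E\,v^\top(\Pi_0/4+cI)^{-1}v$, where $v_i=b_i\hat z_i$ and $R^2\le c\le5R^2/4$. Fixed signs give at most $5d$, whereas $b_i=\mathrm{sign}(\hat z_i)$ gives at least $d/(4R^2)$.

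## 8 CONCLUSIONS

At a fixed noise level, the worst-case value of adaptivity in testing one GP prior against another is $(\log N)^{2-o(1)}$. This holds both for the evidence collected and for the number of queries needed to collect it. Over an infinite horizon on a finite domain, adaptivity does not enlarge the set of priors that can be eliminated.

Several gaps remain. The upper and lower bounds differ by $\log\log N$, and the dependence on noise in Theorem 4.1(A) is only located between $R^{-2}$ and $R^{-4}$. The finite-horizon bounds concern a single pair of priors and do not compare error exponents. Finally, we prove that good designs exist but give no efficient way to compute them.

# Supplementary Materials

## A Proof of Lemma 5.1

Let $U_s=\sum_x(\sum_{j\le s}u_{j,x}^2)^{1/2}$. This sequence is nondecreasing, $U_0=0$, and $U_s$ is $\mathcal F_{s-1}$-measurable.

Fix $s$, and write $\mathbb E_s$ for expectation given $\mathcal F_{s-1}$. For each $x$, let $(e_{j,x})_{j\ge s}$ be the unit vector in the direction of $(u_{j,x})_{j\ge s}$, or zero if that vector vanishes. Define
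$$\bar e_{j,x}=\mathbb E_je_{j,x},\qquad M_x=\sum_{j\ge s}\zeta_j\bar e_{j,x},\qquad Q_x=\sum_{j\ge s}\bar e_{j,x}^2 .$$
The triangle inequality and the tower property give
$$\mathbb E_s[U_T-U_{s-1}]\le\mathbb E_s\sum_x\sum_{j\ge s}u_{j,x}\bar e_{j,x}=\mathbb E_s[\xi M_I].\tag{7}$$

By Jensen's inequality, $\mathbb E_j\sum_{i\ge j}\bar e_{i,x}^2\le1$ for every $j\ge s$. Summing out the largest index repeatedly shows that
$$\mathbb E_sQ_x^n\le n!\;\mathbb E_s\sum_{s\le j_1\le\dots\le j_n}\bar e^2_{j_1,x}\cdots\bar e^2_{j_n,x}\le n!\,.$$
Hence $\mathbb E_se^{Q_x/2}\le2$. Since $\mathbb E_se^{\pm M_x-Q_x/2}=1$, Cauchy–Schwarz gives $\mathbb E_se^{\pm M_x/2}\le\sqrt2$.

The conditional probability that $\max_x|M_x|>a$ is thus at most $2\sqrt2Ne^{-a/2}$. By comparison with a shifted exponential variable, the conditional $L^3$ norm of this maximum is at most
$$2\log(2\sqrt2N)+2\cdot6^{1/3}\le2\ell.$$
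Hölder's inequality now bounds (7) by $2\ell Y$, where $Y=\max_s(\mathbb E_s|\xi|^{3/2})^{2/3}$. Therefore
$$\mathbb EU_T^2\le2\,\mathbb E\sum_s(U_s-U_{s-1})\,\mathbb E_s[U_T-U_{s-1}]\le4\ell\,\mathbb E[U_TY].$$
Doob's inequality in $L^{4/3}$ gives $\|Y\|_2\le4^{2/3}\|\xi\|_2$. So $\|U_T\|_2\le4^{5/3}\ell\|\xi\|_2\le11\ell\|\xi\|_2$. ∎

## B Proof of Lemma 5.2

Let $\chi_z=\mathbf 1\{z\in S'\}/\lambda_z$ and $\eta_z=\chi_z-1$. Different steps are independent, and at most one point is selected at each step. Hence any Euclidean vectors $v_z$ satisfy
$$\mathbb E\Big|\sum_z\eta_zv_z\Big|^2\le\sum_z\frac{|v_z|^2}{\lambda_z}.\tag{8}$$

Define $\hat W_{zz}=\chi_zW_{zz}$, and $\hat W_{zz'}=\chi_z\chi_{z'}W_{zz'}$ for $z\ne z'$. This matrix is supported on $S'\times S'$. The hypothesis on $W$ gives $\mathbb E\hat W=W$.

Let $W^{\rm d}$ and $W^{\rm o}$ be the diagonal and off-diagonal parts of $W$, and regard $\eta$ as a diagonal matrix. Then
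$$\hat W=W+\eta W+W\eta-\eta W^{\rm d}+\eta W^{\rm o}\eta .$$
Write $\|\cdot\|$ for $\|\cdot\|_{\Sigma^q,\Sigma^p}$. The diagonal entries of both covariances are at most $\kappa$, so (8) gives
$$\mathbb E\|\eta W\|^2\le\|W\|^2_{\Gamma,\Sigma^p},\qquad\mathbb E\|W\eta\|^2\le\|W\|^2_{\Sigma^q,\Gamma},\qquad\mathbb E\|\eta W^{\rm d}\|^2\le\|W\|^2_{\Gamma,\Gamma}.$$

Split $\eta W^{\rm o}\eta$ into blocks indexed by ordered pairs of distinct steps. Two blocks are uncorrelated unless they involve the same two steps. Applying (8) twice to each block gives $\mathbb E\|\eta W^{\rm o}\eta\|^2\le2\|W\|^2_{\Gamma,\Gamma}$.

The four quantities $\|W\|^2$, $\|W\|^2_{\Gamma,\Sigma^p}$, $\|W\|^2_{\Sigma^q,\Gamma}$ and $\|W\|^2_{\Gamma,\Gamma}$ sum to $\|W\|^2_{\Sigma^q+\Gamma,\Sigma^p+\Gamma}$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$\mathbb E\|\hat W\|^2\le\big(3+(1+\sqrt2)^2\big)\|W\|^2_{\Sigma^q+\Gamma,\Sigma^p+\Gamma}\le9\|W\|^2_{\Sigma^q+\Gamma,\Sigma^p+\Gamma}.$$
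Finally, (1) gives $\langle W,\Delta\rangle=\mathbb E\langle\hat W,\Delta\rangle\le(\mathbb E\|\hat W\|^2)^{1/2}(\mathbb ED(S'))^{1/2}$. ∎

## C Proof of Lemma 6.1

Consider vector-valued flows $F$ with one coordinate for each inner node, and write $[\cdot]_s$ for coordinate $s$. Define
$$\|F\|_1=4^{-m}\sum_{x\text{ leaf}}|F(x)|,\qquad\mathcal E(F)^2=\sum_u\nu(u)|F_+(u)-F_-(u)|^2,$$
$$\Phi(F)=\sum_s\nu(s)\sqrt{\theta_s}\,[F_+(s)-F_-(s)]_s .$$
We first prove that
$$\Phi(F)\le\alpha\|F\|_1+\frac{\sqrt2}m\,\mathcal E(F).\tag{9}$$
By homogeneity, we may assume $\|F\|_1=1$.

**Splitting the flow** At an inner node $u$, put $a_\pm=|F_\pm(u)|$ and
$$c_u=\min(a_+,a_-),\qquad\delta_u=a_++a_--|F(u)|,\qquad\psi_u=\frac{a_-F_+(u)-a_+F_-(u)}{a_++a_-},$$
reading $0/0$ as zero. Then
$$F_\pm(u)=\frac{a_\pm}{a_++a_-}F(u)\pm\psi_u.\tag{10}$$
Direct expansion gives $|\psi_u|^2=a_+a_-X/(a_++a_-)^2$, where
$$X=(a_++a_-)^2-|F(u)|^2=|F_+(u)-F_-(u)|^2-(a_+-a_-)^2.$$
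The two expressions for $X$ yield
$$|\psi_u|^2\le2c_u\delta_u,\qquad|\psi_u|\le\tfrac12|F_+(u)-F_-(u)|.\tag{11}$$
The numbers $\delta_u$ are nonnegative. Their weighted sum telescopes:
$$\sum_u\nu(u)\delta_u=1-|F(\mathrm{root})|\le1.$$

By (10), $F_+(s)-F_-(s)$ is a linear combination of $F(\mathrm{root})$ and the vectors $\psi_u$ with $u\preceq s$, meaning that $u$ is $s$ or one of its ancestors. The coefficient of $F(\mathrm{root})$ has magnitude at most one, and the others have magnitude at most two.

Put $\tau_u=\sum_{s\succeq u}(\nu(s)/\nu(u))^2\theta_s$. Since $\sum_s\nu(s)^2\le2$, Cauchy–Schwarz over the coordinates gives
$$\Phi(F)\le\sqrt2+2\sum_u\nu(u)\sqrt{\tau_u}\,|\psi_u|.\tag{12}$$
Summing geometric series gives
$$\tau_u\le\sum_{i\ge0}8^i16^{-i}=2,\qquad\sum_u\nu(u)\tau_u\le\tfrac43B.$$

**Counting large splits** Fix $\omega\in[4]^m$. The nodes whose first component is a prefix of $\omega$ form a binary tree, on which $F$ is additive. Give each leaf $x$ of this tree mass $|F(x)|$, and let $M_\omega$ be the total mass.

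For $a>0$, the nodes with more than $a$ mass below them form a rooted subtree with at most $M_\omega/a$ leaves. Every node with $c_u>a$ is a branching node of this subtree, so there are at most $M_\omega/a$ such nodes. Averaging over a uniform $\omega$ gives
$$\sum_{u:\,c_u>a}\nu(u)\le1/a.\tag{13}$$

We split the sum in (12) at $c_u=m^2$. For the small splits, (13) gives
$$\sum_{c_u\le m^2}\nu(u)\tau_uc_u\le\int_0^{m^2}\min(2B,2/a)\,da=2\big(1+\log(m^2B)\big).$$
By the first bound in (11) and Cauchy–Schwarz, these nodes contribute at most $2\sqrt{1+\log(m^2B)}$ to the sum.

The remaining nodes have total weight at most $1/m^2$. By the second bound in (11), they contribute at most $\mathcal E(F)/(\sqrt2\,m)$. Substituting both contributions into (12) proves (9).

**Duality** Embed each flow as the pair consisting of its leaf values and its differences $F_+-F_-$. Equip the space of all such pairs, whether or not they come from a flow, with the norm on the right of (9). The Hahn–Banach theorem provides vectors $e(x)$ and $\gamma(u)$ with
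$$\max_x|e(x)|\le\alpha,\qquad\sum_u\nu(u)|\gamma(u)|^2\le2/m^2,$$
such that every flow satisfies
$$\Phi(F)=4^{-m}\sum_x\langle e(x),F(x)\rangle+\sum_u\nu(u)\langle\gamma(u),F_+(u)-F_-(u)\rangle .$$

Let $e_s(x)$ and $\gamma_{s,u}$ be their coordinates. Apply this identity to flows supported on coordinate $s$, and use (6). It shows that
$$h_s=\sqrt{\theta_s}\phi_s-e_s-\sum_u\gamma_{s,u}\phi_u$$
belongs to $H$. Each leaf has one ancestor at each level $j<m$, so
$$\Big(\sum_sh_s(x)^2\Big)^{1/2}\le\sqrt m+\alpha+\sum_{j<m}\frac{2^j\sqrt2}m\le2^m\alpha .$$
Squaring and summing over the $8^m$ leaves completes the proof. ∎

## D Proof of Theorem 4.3

For (A), Theorem 4.1(A) bounds both KL divergences uniformly in $T$. The divergences of the infinite histories are their limits, so they are finite. This gives absolute continuity in both directions.

For (B), first fix a separable pair $p,q$.

**Evidence can be collected late** We claim that, for every $n$, finite schedules starting after step $n$ have unbounded evidence.

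By Lemma 3.1, for each $\delta\in(0,1)$ there are a finite schedule $S$ and an event $E$ with $P^S(E)\le\delta$ and $Q^S(E^c)\le\delta$. Replace the observations at steps up to $n$ by pure noise, and call the resulting laws $\tilde P,\tilde Q$. Conditioning on $f$ shows that
$$\mathrm{KL}(\tilde P\|P^S)\le C_n,\qquad\mathrm{KL}(\tilde Q\|Q^S)\le C_n.$$
In the original units, $C_n$ is the larger of the two values of $\sum_{t\le n}\max_x\mathbb Ef(x,t)^2/(2R^2)$, so it does not depend on $S$.

By data processing, $\tilde P(E)$ and $\tilde Q(E^c)$ are at most $(C_n+\log2)/\log(1/\delta)$. The observations after step $n$ therefore admit tests with arbitrarily small errors. This proves the claim.

**Evidence can be collected sparsely** Keep each query of a finite schedule $S$ independently with probability $\rho$, obtaining $S'$. Lemma 5.2 with $W=(\Sigma_S^q)^{-1}\Delta_S(\Sigma_S^p)^{-1}$ gives
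$$D(S)\le9(1+\kappa/\rho)^2\,\mathbb ED(S').$$
For the means, take $w=(\Sigma^p_S)^{-1}\bar\mu_S$, and let $\chi$ be as in Section B. Then $\|\bar\mu\|^2_{p,S}=\mathbb E\langle\chi w,\bar\mu\rangle$. Cauchy–Schwarz and (8) give
$$\|\bar\mu\|^2_{p,S}\le(1+\kappa/\rho)\,\mathbb E\|\bar\mu\|^2_{p,S'},$$
and the same holds for $q$.

Thus $\mathbb EJ(S')\ge cJ(S)$ with $c=(1+\kappa/\rho)^{-2}/9$. Since $J(S')\le J(S)$ always, we have $J(S')\ge cJ(S)/2$ with probability at least $c/2$.

Suppose $S$ starts after step $n$. By Hoeffding's inequality, the probability that $S'$ uses more than $2\rho t$ of the first $t$ steps, for some $t$, is at most $\sum_{t>n}e^{-2\rho^2t}$. This is below $c/2$ for large $n$. Hence there are finite schedules that start arbitrarily late, have arbitrarily large evidence, and use at most $2\rho t$ of the first $t$ steps for every $t$.

**Concatenation** List the separable pairs of $\mathcal U$ so that each appears infinitely often. If there are none, the empty schedule suffices.

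For the $i$th entry, choose a schedule as above with $\rho=1/i$ and evidence at least $i$. Start it after all earlier schedules have ended, and after a step that is at least $i$ times their total size. From its start until the next schedule begins, the union uses at most $3t/i$ of the first $t$ steps. The union therefore has density zero.

Under any algorithm that makes these queries, the scheduled observations have their fixed-design law. For each separable pair, Lemma 3.1 then supplies tests whose errors tend to zero. The two laws of the history are at total variation distance one, so they are singular. ∎
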